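\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.8in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\title{Reverse quantum state diffusion without feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The time reversal of quantum state diffusion is driven by a score. Its known implementations produce this nonlinear drift by tracking the conditional state and feeding it back. We show that for the depolarizing channel, in any dimension, no feedback is needed. If the ensemble has a positive polynomial density, the backward equation is exactly the system part of Gisin's equation for a Petz recovery, taken on the system and finitely many replicas. The score is then supplied by the Born rule. For arbitrary ensembles we construct a single device, independent of the ensemble, which consumes a random number of copies of an unknown sample and produces the backward trajectory, exactly in law, down to any prescribed positive time. Its mean number of copies is optimal to within one. We also prove converses, valid for every finite-dimensional quantum memory and every unravelling of the reversing device. For Hermitian jump operators, positive polynomial ensembles can be reversed exactly with a finite memory if and only if the uniform ensemble is stationary. For a non-unitary Lindbladian in dimension $d$ with fewer than $(d+2)/8$ jump operators, Hermitian or not, no such ensemble can.
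\end{abstract}

\section{Introduction}\label{sec: intro}
When the environment of a Markovian open system is monitored by heterodyne detection, the conditional state of the system follows Gisin's stochastic differential equation (SDE) \cite{gisinpercival, wisemandiosi}. This equation is nonlinear, but its average is a completely positive and trace preserving (CPTP) evolution. Its nonlinearity comes from conditioning on the measurement record, and nobody has to compute it.

Bompais, Gu\c{t}\u{a} and Garrahan \cite{bgg} and Vu and Rebentrost \cite{vr} recently found the time reversal of such diffusions, and proposed it as a generative model for ensembles of pure states. The backward SDE has a nonlinearity of another kind. Its drift contains the score, the logarithmic gradient of the density of the ensemble, and its average follows the inverse Lindblad evolution, which is not CPTP. To run it, one must learn the score, keep a classical description of the current state, and apply a Hamiltonian that depends on both.

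We ask whether this machinery is necessary. Can the backward SDE be the trajectory of an ordinary master equation, on the system and a finite quantum memory? One expects that a digitized controller can be absorbed into a large ancilla, at the price of an error and with the score still supplied by hand. What we look for is an exact realization in which the score is never evaluated.

For the depolarizing channel, the main model of \cite{vr}, such a realization exists. Take $m+1$ copies of the system, coupled collectively to one environment. Gisin's equation keeps these copies unentangled and identical (Lemma \ref{lem: lockstep}). A polynomial of degree $m$ on the manifold of pure states thereby becomes an observable of $m$ replicas, and Bayes' rule for the ensemble becomes the Born rule. We find that, for a positive polynomial density, the backward SDE is the system part of Gisin's equation for the Petz recovery of the collective evolution (Theorem \ref{thm: petz}). No large-$m$ limit is involved. The same holds for a larger class of Lindbladians, which we call balanced.

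We then remove the dependence on the ensemble altogether. The heat kernel of the depolarizing diffusion is a mixture of polynomial kernels, whose degree is distributed as the number of lineages in a coalescent (Lemma \ref{lem: coalescent}). This leads to one device that reverses every ensemble, singular or not, down to a given time $\delta>0$ (Theorem \ref{thm: universal}). Its input is a random number of copies of an unknown sample. It needs no training, and it suffers neither from a score error nor from a mismatch of the prior. No procedure that reports its output state can use fewer than $d/(e^{2\gamma d\delta}-1)$ copies on average, where $2\gamma d$ is the depolarizing rate, and the device comes within one copy of this number (Proposition \ref{prop: copies}).

Finally we determine how far the phenomenon extends (Theorem \ref{thm: converse}). A finite memory forces a certain sequence of functions to span a finite-dimensional space, and we show that their degrees grow without bound unless the jump operators satisfy an algebraic identity. For Hermitian jump operators the answer is complete: positive polynomial ensembles can be reversed with a finite memory exactly when the uniform ensemble, the universal prior of \cite{vr}, is stationary (Corollary \ref{cor: classification}). For a qubit, only the depolarizing channel, with an arbitrary Hamiltonian, allows all of them to be reversed. For non-Hermitian jump operators in dimension $d\ge3$ we prove that stationarity of the uniform ensemble is necessary for reversing all of them, and we leave its sufficiency open.

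Section \ref{sec: qsd} fixes the notation and defines a reversal without feedback. Section \ref{sec: replicas} gives the replica construction, Section \ref{sec: universal} the universal device and Section \ref{sec: converse} the converses. A two-qubit example is worked out in Section \ref{sec: example}, and Section \ref{sec: discussion} lists limitations and open questions. The longer proofs are in Appendices \ref{app: coalescent}--\ref{app: converse}.

\paragraph{Comparison with earlier work on scores and Petz maps.} The authors of \cite{bgg} point out that their reverse dynamics differs from the Petz map \cite{petz}, which only restores the average state. Liu, Zhuang, Hou and You \cite{liu} likewise treat the recovery of trajectories by feedback and the recovery of the average by Petz maps as two separate tasks. On a single copy this distinction is real. Theorem \ref{thm: petz} shows that, for balanced Lindbladians, it disappears once replicas are added.

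Links between the Petz map and the reverse Fokker-Planck equation have been found through spin coherent states \cite{liu} and through a semiclassical expansion of the Wigner function \cite{nasu}. On the other hand, Fayad \cite{fayad} showed that reversing a Gaussian channel with the Wigner score can violate complete positivity. These results concern the evolution of a density matrix. Ours is an identity between laws of trajectories, which holds at a finite number of replicas. To our knowledge the universal device and the converses have no earlier counterpart.

Several of our tools are known. Lemma \ref{lem: doob} is the quantum Doob transform \cite{garrahan, carollo}. In our case it yields the continuous Petz map of \cite{kwon}, whose relation to reversed measurement records goes back to Crooks \cite{crooks}. Lemma \ref{lem: coalescent} is the lines-of-descent expansion of the Wright-Fisher diffusion \cite{griffiths, tavare}, which was used to simulate Brownian motion on spheres in \cite{mijatovic}. The lower bound on copies rests on optimal state estimation \cite{bruss}, and the use of a rank to bound the dimension of a quantum device follows an idea of \cite{wolf}.

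\section{Gisin's equation and its reversal}\label{sec: qsd}
Let $d\ge2$, let $\cP$ be the manifold of rank-one projectors $\psi=|\psi\rangle\langle\psi|$ on $\C^d$, and let $\mu$ be the Fubini-Study probability measure, which we also call the uniform ensemble. Densities are taken with respect to $\mu$, and $\langle O\rangle:=\tr(O\psi)$. For a Lindbladian
\begin{align}
\cL(\rho)=C\rho+\rho C^\dagger+\sum_kL_k\rho L_k^\dagger,\qquad C:=-iH-\frac12\sum_kL_k^\dagger L_k,
\end{align}
Gisin's equation is the It\^o SDE
\begin{align}
d\psi=\cL(\psi)\,dt+\sum_k\big(B_k\psi\,d\xi_k+\psi B_k^\dagger\,d\xi_k^*\big),\qquad B_k:=L_k-l_k,\quad l_k:=\langle L_k\rangle,
\label{eq: gisin}
\end{align}
where $d\xi_j\,d\xi_k^*=\delta_{jk}\,dt$ and $d\xi_j\,d\xi_k=0$. Its law depends only on $\cL$, and not on the choice of $H$ and $L_k$ \cite{wisemandiosi}.

We mostly use its linear form \cite{barchielli}. Let $y_k$ be independent complex Wiener processes and let
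\begin{align}
dz=Cz\,dt+\sum_kL_kz\,dy_k .
\label{eq: linear}
\end{align}
Then $\|z_t\|^2$ is a martingale. When the law of $y$ on $[0,T]$ is reweighted by $\|z_T\|^2/\|z_0\|^2$, the increments $d\xi_k=dy_k-l_k^*\,dt$ become Wiener increments and $\psi=zz^\dagger/\|z\|^2$ solves \eqref{eq: gisin}. Physically, $y$ is the heterodyne record and the reweighting is the Born rule. All of this remains true when $H$ and $L_k$ are continuous functions of time.

Let $\cW$ be the generator of \eqref{eq: gisin}, $\cW^*$ its adjoint in $L^2(\mu)$, and $p_t=e^{t\cW^*}p_0$ the density at time $t$. Suppose that $p_t$ is smooth and positive. In the reverse time $\tau=T-t$, the process $\tilde\psi_\tau:=\psi_{T-\tau}$ has the generator
\begin{align}
\tilde\cW_tf=\frac1{p_t}\big(\cW^*(p_tf)-f\,\cW^*p_t\big).
\label{eq: backward generator}
\end{align}
This is the generator of the \emph{backward SDE} of \cite[Theorem 1]{vr}. Its drift contains the scores $\partial_{B_k}\log p_t$, where $\partial_{B_k}$ is the derivative along the complex field $B_k\psi$.

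\begin{definition}[Reversal without feedback]\label{def: reversal}
Let $0\le\delta<T$. An ensemble has a \emph{finite-memory reversal} on $[\delta,T]$ if there are a finite-dimensional Hilbert space $\cK$ and random density matrices $\Sigma_\tau$ on $\C^d\otimes\cK$, for $0\le\tau\le T-\delta$, adapted to a filtration $\mathcal F_\tau$, such that
\begin{enumerate}
\item the process $\tr_\cK\Sigma_\tau$ has the law of the process $\psi_{T-\tau}$;
\item for $\tau\le\tau'$ there is a deterministic CPTP map $\Phi_{\tau',\tau}$ with $\E[\Sigma_{\tau'}\,|\,\mathcal F_\tau]=\Phi_{\tau',\tau}(\Sigma_\tau)$.
\end{enumerate}
\end{definition}

The second condition says that the master equation does not depend on the conditional state. It holds for every unravelling of a time-dependent Lindblad equation, including those with jumps or inefficient detectors. Our converses apply in this generality. Our constructions only use Gisin's equation on the larger space.

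\section{Reversal by replicas}\label{sec: replicas}
\subsection{Replicas in lockstep}
Let $\Sym^m$ be the symmetric subspace of $(\C^d)^{\otimes m}$ and $I_m$ the projector onto it. We recall from \cite{harrow} that
\begin{align}
D_m\int\psi^{\otimes m}\,d\mu(\psi)=I_m,\qquad D_m:=\dim\Sym^m=\binom{m+d-1}{m}.
\label{eq: resolution}
\end{align}
A \emph{polynomial} on $\cP$ is a polynomial in the entries of $\psi$. Every polynomial of degree at most $m$ equals $\tr(R\,\psi^{\otimes m})$ for a unique operator $R$ on $\Sym^m$. A \emph{positive polynomial ensemble} is an ensemble whose density is a strictly positive polynomial. By the theorem of Quillen and Catlin-D'Angelo \cite{quillen, catlin}, the operator $R$ of a strictly positive polynomial is positive definite when $m$ is large enough.

For an operator $A$ on $\C^d$ we write $J(A):=\sum_{i=1}^rA^{(i)}$ for its collective version on $r$ copies. We denote by $\cL_r$ the Lindbladian with Hamiltonian $J(H)$ and jump operators $J(L_k)$. It restricts to $\Sym^r$ and to $\C^d\otimes\Sym^{r-1}$. Monitoring a common environment usually entangles the copies. The following condition prevents this.

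\begin{definition}
A Lindbladian is \emph{balanced} if its jump operators can be chosen Hermitian and there is a Hermitian matrix $Q$ such that
\begin{align}
\sum_k|\langle L_k\rangle|^2=\langle Q\rangle\qquad\text{for all }\psi\in\cP .
\label{eq: balanced}
\end{align}
\end{definition}

The existence of $Q$ is unaffected by unitary mixing and scalar shifts of the $L_k$, so it is a property of $\cL$. For balanced $\cL$ we always choose Hermitian $L_k$. The depolarizing channel has $H=0$ and $L_k=\sqrt\gamma\,\sigma_k$, where the $\sigma_k$ form a basis of the traceless Hermitian matrices with $\tr(\sigma_j\sigma_k)=2\delta_{jk}$. It is balanced, with $Q=2\gamma(1-1/d)I$. There are anisotropic examples as well. If $A$ is a small Hermitian operator supported on the antisymmetric subspace, then $\mathrm{SWAP}+A$ is a positive definite real symmetric tensor in the Hermitian matrices. It therefore equals $\sum_kL_k\otimes L_k$ with Hermitian $L_k$, and \eqref{eq: balanced} holds with $Q=I$.

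\begin{lemma}[Lockstep]\label{lem: lockstep}
Let $\cL$ be balanced.
\begin{enumerate}
\item The solution of Gisin's equation for $\cL_r$ started from $\psi_0^{\otimes r}$ is $\psi_t^{\otimes r}$, where $\psi_t$ solves Gisin's equation for $\cL$.
\item The map $\cL^\dagger$ is the balanced Lindbladian obtained by changing the sign of $H$, and $\cW^*$ is the generator of its Gisin equation. In particular $\mu$ is stationary, and
\begin{align}
\cW^*\tr\big(R\,\psi^{\otimes m}\big)=\tr\big(\cL_m(R)\,\psi^{\otimes m}\big).
\label{eq: intertwining}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
The operator $\sum_kL_k\otimes L_k-\frac12(Q\otimes I+I\otimes Q)$ preserves $\Sym^2$. By \eqref{eq: balanced} its expectation vanishes in every state $\psi^{\otimes2}$, so it is zero on $\Sym^2$. Summing over ordered pairs of copies gives
\begin{align*}
\sum_kJ(L_k)^2=J\Big(\sum_kL_k^2+(r-1)Q\Big)\qquad\text{on }\Sym^r .
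\end{align*}
On $\Sym^r$ the linear equation for $\cL_r$ thus contains only one-body operators. Since $dy_j\,dy_k=0$, it is solved by $z^{\otimes r}$, where
\begin{align}
dz=\Big(C-\frac{r-1}2Q\Big)z\,dt+\sum_kL_kz\,dy_k .
\label{eq: one body}
\end{align}
The state is therefore $\psi^{\otimes r}$ with $\psi=zz^\dagger/\|z\|^2$, and by \eqref{eq: one body} the martingale part of $\psi$ is that of \eqref{eq: gisin}. The drift of $\psi$ is the one-copy marginal of $\cL_r(\psi^{\otimes r})$. This marginal is $\cL(\psi)$, because for Hermitian jump operators
\begin{align}
\cL_r=-i[J(H),\,\cdot\,]-\frac12\sum_k\big[J(L_k),[J(L_k),\,\cdot\,]\big].
\label{eq: commutators}
\end{align}
This proves the first part, which implies $\cW\tr(R\,\psi^{\otimes r})=\tr(R\,\cL_r(\psi^{\otimes r}))$. Let $X_{iA}$ be the vector field $i[A,\psi]$. By \eqref{eq: commutators}, $\cW=-X_{iH}+\frac12\sum_kX_{iL_k}^2$ on polynomials, and hence on all smooth functions. Rotations preserve $\mu$, so the fields $X_{iA}$ are antisymmetric in $L^2(\mu)$ and taking the adjoint only changes the sign of $H$. The first part applied to $\cL^\dagger$ then gives \eqref{eq: intertwining}.
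\end{proof}

\subsection{Construction of the reversing Lindbladian}
Let $\cG$ be a Lindbladian on a finite-dimensional space, with jump operators $J_k$ and drift matrix $C_\cG$ in \eqref{eq: linear}. Let $G_t$, $\delta\le t\le T$, be positive definite operators with $\partial_tG_t=\cG^\dagger(G_t)$. We put
\begin{align}
S_\tau:=G_{T-\tau}^{1/2},\qquad N_k:=S J_kS^{-1},\qquad \tilde C:=(\partial_\tau S)S^{-1}+SC_\cG S^{-1},\qquad \tilde H:=\frac i2\big(\tilde C-\tilde C^\dagger\big).
\label{eq: doob}
\end{align}

\begin{lemma}[Change of measure]\label{lem: doob}
Let $\Psi_\tau$ be the state vector of Gisin's equation for $\cG$, started from $\Psi_0$, and reweight its law by
\begin{align}
\frac{\langle\Psi_{T-\delta}|G_\delta|\Psi_{T-\delta}\rangle}{\langle\Psi_0|G_T|\Psi_0\rangle}.
\label{eq: weight}
\end{align}
Then $S_\tau\Psi_\tau/\|S_\tau\Psi_\tau\|$ solves Gisin's equation with Hamiltonian $\tilde H$ and jump operators $N_k$, with the same record $y$.
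\end{lemma}

\begin{proof}
We have $S(\tilde C+\tilde C^\dagger+\sum_kN_k^\dagger N_k)S=\partial_\tau(S^2)+\cG^\dagger(S^2)=0$, so that $\tilde C=-i\tilde H-\frac12\sum_kN_k^\dagger N_k$. If $z$ solves the linear equation for $\cG$, then $Sz$ solves the linear equation with coefficients $\tilde C$ and $N_k$. The ratio of the two Born weights is \eqref{eq: weight}.
\end{proof}

Averaging $Szz^\dagger S$ shows that the master equation defined by \eqref{eq: doob} propagates states from the reverse time $T-t$ to $T-s$ by the map
\begin{align}
\rho\ \mapsto\ G_s^{1/2}\,e^{(t-s)\cG}\big(G_t^{-1/2}\rho\,G_t^{-1/2}\big)\,G_s^{1/2}.
\end{align}
When $\cG^\dagger$ is also a Lindbladian, this is the Petz recovery of the channel $e^{(t-s)\cG^\dagger}$ with reference state proportional to $G_s$.

Now let $\cL$ be balanced and $p_0=\tr(R_0\psi^{\otimes m})$ with $R_0>0$. By \eqref{eq: intertwining}, $p_t=\tr(R_t\psi^{\otimes m})$ with $R_t:=e^{t\cL_m}(R_0)$, and $R_t>0$ because the channel is unital. On $\C^d\otimes\Sym^m$ we take
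\begin{align}
\cG=\cL_{m+1}^\dagger,\qquad G_t=I\otimes R_t,\qquad\delta=0 .
\label{eq: choice}
\end{align}
The equation $\partial_tG_t=\cG^\dagger(G_t)$ follows from \eqref{eq: commutators}. By Lemma \ref{lem: lockstep}, the trajectory of $\cG$ started from $\psi^{\otimes(m+1)}$ is $\tilde\psi_\tau^{\otimes(m+1)}$, where $\tilde\psi_\tau$ has the generator $\cW^*$. The weight \eqref{eq: weight} is $p_0(\tilde\psi_T)/p_T(\psi)$. It defines the Doob transform of $\cW^*$ by the space-time harmonic function $p_{T-\tau}$, whose generator is \eqref{eq: backward generator}. Since $S_\tau$ acts only on the replicas, the system stays unentangled. We have obtained our first result.

\begin{theorem}[The backward SDE unravels a Petz recovery]\label{thm: petz}
Let $\cL$ be balanced and let $p_0=\tr(R_0\psi^{\otimes m})$, with $R_0>0$, be a positive polynomial ensemble. Consider the Lindbladian \eqref{eq: doob}, \eqref{eq: choice}, which generates the Petz recovery of $\cL_{m+1}$ with reference $I\otimes R_t$. For every starting point $\tilde\psi_0$, its Gisin equation has the solution
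\begin{align}
|\tilde\psi_\tau\rangle\otimes\frac{R_{t}^{1/2}\,|\tilde\psi_\tau\rangle^{\otimes m}}{\sqrt{p_t(\tilde\psi_\tau)}},\qquad t=T-\tau,
\label{eq: solution}
\end{align}
where $\tilde\psi_\tau$ has the law of the backward SDE started from $\tilde\psi_0$. Drawing $\tilde\psi_0$ from $p_T$ gives a finite-memory reversal on $[0,T]$, with $\cK=\Sym^m$.
\end{theorem}

The score has not disappeared. Since $\partial_{B_k}p_t=\tr(R_tJ(L_k)\psi^{\otimes m})-m\,l_k\,p_t$, the expectation of the new jump operators in the state \eqref{eq: solution} is
\begin{align}
\langle N_k\rangle=(m+1)\,l_k+\partial_{B_k}\log p_t .
\end{align}
The score is thus part of the mean heterodyne current. The theorem also reconciles the inverse Lindblad evolution of \cite[Corollary 1]{vr} with complete positivity. That evolution is the marginal of a CPTP evolution, whose initial state is correlated with the memory.

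The law of the reversed process is linear in $p_0$. A continuous strictly positive density is a countable mixture of positive polynomial ones: choose a polynomial $f$ with $p_0/2<f<p_0$ by the Stone-Weierstrass theorem, and repeat with $p_0-f$. This gives the following extension.

\begin{corollary}
For a balanced Lindbladian, every ensemble with a continuous strictly positive density is reversed exactly by one of countably many devices of Theorem \ref{thm: petz}, drawn at random before the run.
\end{corollary}

Condition \eqref{eq: balanced} is only needed because the forward process is Gisin's. For arbitrary Hermitian $L_k$, replace $dy_k$ by $i\,dW_k$ with real Wiener processes $W_k$. Equation \eqref{eq: linear} then describes a random unitary evolution, such as a Brownian circuit. The replicas move in lockstep automatically, and the rest of the argument is unchanged. Theorem \ref{thm: petz} therefore also holds for all such random unitary diffusions, with homodyne detection of the Petz recovery.

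\section{A universal device for the depolarizing channel}\label{sec: universal}
The Lindbladian of Theorem \ref{thm: petz} is built from $R_0$, so the ensemble has to be known. We now move this knowledge from the Lindbladian into a quantum register. In this section $\cL$ is the depolarizing channel with $\gamma>0$. Its Gisin equation is a Brownian motion on $\cP$, and $\cW=\cW^*$ has the eigenvalues $-\lambda_m$, where \cite{vr}
\begin{align}
\lambda_m=2\gamma\,m(m+d-1).
\end{align}
We write $P_t(\phi,\psi)$ for the heat kernel. It is symmetric, smooth and strictly positive for $t>0$.

\subsection{The heat kernel as a mixture}
By \eqref{eq: resolution}, $k_m(\phi,\psi):=D_m\,(\tr\phi\psi)^m$ is a Markov kernel. It is the law of the outcome $\psi$ of the covariant measurement on $m$ copies of $\phi$. Let $M_t$ be the pure death process that jumps from $m$ to $m-1$ at the rate $\lambda_m$ and starts from infinity. Explicitly, $M_t:=\min\{m\ge0:\sum_{j>m}e_j/\lambda_j\le t\}$, where the $e_j$ are independent standard exponential variables. Finally, let
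\begin{align}
n_*(t):=\frac{d}{e^{2\gamma dt}-1}.
\end{align}
The next lemma is proved in Appendix \ref{app: coalescent}.

\begin{lemma}[Lines of descent]\label{lem: coalescent}
For every $t>0$,
\begin{align}
P_t(\phi,\psi)=\sum_{m\ge0}\mathbb P(M_t=m)\,k_m(\phi,\psi).
\label{eq: mixture}
\end{align}
Moreover $\E M_t\le n_*(t)+\frac12$, and $\mathbb P(M_t>m)\le e^{-\gamma tm^2/2}$ for integers $m\ge2/(\gamma t)$.
\end{lemma}

\subsection{Reversal from copies of a sample}
Fix $0<\delta<T$, and choose $\delta_1,\delta_2>0$ with $\delta_1+\delta_2<\delta$. For $t\ge\delta$ we define an operator on $m$ replicas and $n$ copies of the data,
\begin{align}
\Omega_t:=D_mD_n\iint P_{t-\delta_1-\delta_2}(\chi,\chi')\;\chi'^{\otimes m}\otimes\chi^{\otimes n}\;d\mu(\chi)\,d\mu(\chi')\qquad\text{on }\Sym^m\otimes\Sym^n .
\label{eq: Omega}
\end{align}
It has three properties. It is positive definite, by \eqref{eq: resolution} and the positivity of the heat kernel. Its trace over the first factor is $D_mI_n$. And it satisfies $\partial_t\Omega_t=(\cL_m\otimes\mathrm{id})(\Omega_t)$, because $\int P_s(\chi,\chi')\chi'^{\otimes m}d\mu(\chi')=e^{s\cL_m}(\chi^{\otimes m})$ by Lemma \ref{lem: lockstep}.

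\begin{definition}[Universal device]\label{def: device}
The input is a supply of copies of an unknown pure state $\phi$.
\begin{enumerate}
\item \emph{Draw} $n$ and $m$ independently, with the laws of $M_{\delta_1}$ and $M_{\delta_2}$, and take $n$ copies of $\phi$.
\item \emph{Initialize} by applying to these copies the instrument with outcomes $\psi\in\cP$ and Kraus operators
\begin{align*}
A_\psi:\ \Sym^n\to\C^d\otimes\Sym^m\otimes\Sym^n,\qquad A_\psi v:=|\psi\rangle\otimes\Omega_T^{1/2}\big(|\psi\rangle^{\otimes m}\otimes v\big).
\end{align*}
\item \emph{Run}, for a time $T-\delta$ and under heterodyne detection, the Lindbladian \eqref{eq: doob} with $\cG=\cL_{m+1}\otimes\mathrm{id}$ and $G_t=I\otimes\Omega_t$.
\end{enumerate}
\end{definition}

The second property of $\Omega_T$ and \eqref{eq: resolution} give $\int A_\psi^\dagger A_\psi\,d\mu=I_n$, so the second step is a valid instrument. The Lindbladian of the third step depends neither on its outcome nor on the record.

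\begin{theorem}[Universal reversal]\label{thm: universal}
Consider the depolarizing channel in any dimension, $0<\delta<T$, and any probability measure $p_0$ on $\cP$. Feed the device with copies of a sample $\phi\sim p_0$. Then the conditional state $\tilde\psi_\tau$ of the system stays pure. It can be computed from the outcome of the instrument and the record, without knowing $\phi$ or $p_0$. The process $(\tilde\psi_\tau)_{0\le\tau\le T-\delta}$ has exactly the law of the backward SDE of $p_0$, with the exact score and started from $p_T$. In particular the output has the law $p_\delta$.
\end{theorem}

\begin{proof}
Condition on $\phi$, $m$ and $n$, and put
\begin{align*}
h_t(\psi):=\tr\big(\Omega_t\,\psi^{\otimes m}\otimes\phi^{\otimes n}\big)=\iint k_n(\phi,\chi)\,P_{t-\delta_1-\delta_2}(\chi,\chi')\,k_m(\chi',\psi)\,d\mu(\chi)\,d\mu(\chi').
\end{align*}
The outcome $\psi$ of the instrument has the density $h_T$, and it leaves the state proportional to $S_0(|\psi\rangle^{\otimes(m+1)}\otimes|\phi\rangle^{\otimes n})$. By Lemma \ref{lem: lockstep}, the trajectory of $\cG$ started from $\psi^{\otimes(m+1)}\otimes\phi^{\otimes n}$ is $\tilde\psi_\tau^{\otimes(m+1)}\otimes\phi^{\otimes n}$. Here $\tilde\psi_\tau$ is a Brownian motion, determined by $\psi$ and $y$ through \eqref{eq: one body}.

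By Lemma \ref{lem: doob}, the system factor of the device is the same function $\tilde\psi_\tau$ of $\psi$ and $y$, with its law reweighted by $h_\delta(\tilde\psi_{T-\delta})/h_T(\psi)$. The denominator cancels the density of $\psi$. The path therefore has the density $h_\delta(\tilde\psi_{T-\delta})$ with respect to the stationary Brownian motion.

By \eqref{eq: mixture} and the semigroup property, the average of $h_\delta$ over $m$ and $n$ is $P_\delta(\phi,\cdot)$. Its further average over $\phi$ is $p_\delta$. Since the stationary Brownian motion is reversible, the path read backwards is a Brownian motion started from $p_\delta$, which is the forward process on $[\delta,T]$.
\end{proof}

The memory is finite in every run, but its size is random. By Lemma \ref{lem: coalescent}, capping $m$ and $n$ at a value of order $\sqrt{\log(1/\varepsilon)}$ changes the law of the path by at most $\varepsilon$ in total variation. Since $D_m\le(m+1)^{d-1}$, a fixed memory of $O(\log\log(1/\varepsilon))$ qubits then suffices for all ensembles at once, with a constant that depends on $d$, $\gamma$, $\delta_1$ and $\delta_2$.

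\subsection{The number of copies}
The device reports a classical description of its output, and this cannot be done with too few copies. The proof of the following statement is in Appendix \ref{app: copies}.

\begin{proposition}[Optimality]\label{prop: copies}
Consider any quantum procedure which, for every unknown $\phi$, consumes copies of $\phi$ and returns a classical description of a state with the law $P_\delta(\phi,\cdot)$. It may decide adaptively when to stop. Then for some $\phi$ it consumes at least $n_*(\delta)$ copies on average. If $\delta_1$ is close enough to $\delta$, the device of Definition \ref{def: device} consumes at most $n_*(\delta)+1$ copies on average, for every $\phi$.
\end{proposition}

Producing the whole backward trajectory without feedback thus costs at most one copy more than producing its endpoint by any method. Taking $\delta_1$ close to $\delta$ increases the number $m$ of replicas, but these are prepared by the device and consume no data.

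\section{The limits of a finite memory}\label{sec: converse}
We now return to arbitrary Lindbladians, and allow all the devices of Definition \ref{def: reversal}. If the device has a linear mean evolution, every prediction of a future expectation value is a linear function of its present state. These predictions thus span a finite-dimensional space of functions on $\cP$. For the backward SDE their time derivatives are, up to a factor $\pm1/p_t$, the functions
\begin{align}
\big[\cW^*,\dots[\cW^*,\langle O\rangle]\dots\big]\,p_t ,
\end{align}
where $\langle O\rangle$ acts by multiplication. At $t=0$ these are polynomials whenever $p_0$ is one. We compute their leading terms in Appendix \ref{app: converse}, and obtain the following.

\begin{theorem}[Converses]\label{thm: converse}
Let $\cL$ be any Lindbladian on $\C^d$ and let $T>0$.
\begin{enumerate}
\item If one positive polynomial ensemble has a finite-memory reversal on $[0,T]$, then \eqref{eq: balanced} holds for some $Q$. In that case either the evolution is unitary, or $\cL$ has at least $(d+2)/8$ jump operators.
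\item If every positive polynomial ensemble has a finite-memory reversal on $[0,T]$, then $\mu$ is stationary.
\item For the depolarizing channel with $\gamma>0$, and $0<\delta<T$, a probability measure has a finite-memory reversal on $[\delta,T]$ if and only if it has a polynomial density, possibly with zeros.
\end{enumerate}
\end{theorem}

The third part shows that the size of the memory in Theorem \ref{thm: universal} cannot be bounded. The first part excludes local dissipation on many qubits, which needs only a number of jump operators polynomial in $\log d$.

\begin{corollary}[Classification]\label{cor: classification}
For a Lindbladian with Hermitian jump operators, the following are equivalent:
\begin{enumerate}
\item[(a)] some positive polynomial ensemble has a finite-memory reversal on $[0,T]$;
\item[(b)] every positive polynomial ensemble has one;
\item[(c)] the uniform ensemble is stationary for Gisin's equation;
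\item[(d)] the Lindbladian is balanced.
\end{enumerate}
For a qubit with arbitrary jump operators, (b) holds if and only if $\cL$ is the sum of a Hamiltonian term and a depolarizing term with $\gamma\ge0$.
\end{corollary}

The proof is at the end of Appendix \ref{app: converse}.

\section{An illustration with two qubits}\label{sec: example}
The smallest case of Theorem \ref{thm: petz} can be checked by hand. Take the depolarizing qubit, write $x:=\langle\sigma_z\rangle$, and let $p_0=1+c_0x$ with $|c_0|<1$. Then $m=1$ and $R_t=I+c\,\sigma_z$, with $c:=c_0e^{-4\gamma t}$. Put $\kappa:=\sqrt{(1+c)/(1-c)}$. After a unitary mixing of the jump operators, \eqref{eq: doob} becomes
\begin{align*}
N_z&=\sqrt\gamma\,(\sigma_z\otimes I+I\otimes\sigma_z),\qquad N_\pm=\sqrt{2\gamma}\,\big(\sigma_\pm\otimes I+\kappa^{\pm1}I\otimes\sigma_\pm\big),\\
\tilde H&=i\gamma\,(\kappa-\kappa^{-1})\,(\sigma_+\otimes\sigma_--\sigma_-\otimes\sigma_+).
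\end{align*}
In the Heisenberg picture this Lindbladian maps $\sigma_z\otimes I$ to
\begin{align*}
-4\gamma\,\sigma_z\otimes I+4\gamma\,(\kappa-\kappa^{-1})\,(\sigma_+\otimes\sigma_-+\sigma_-\otimes\sigma_+).
\end{align*}
In the state \eqref{eq: solution} the last bracket has the expectation $\sqrt{1-c^2}\,(1-x^2)/(2(1+cx))$, and $\kappa-\kappa^{-1}=2c/\sqrt{1-c^2}$. The drift of $x$ is therefore
\begin{align*}
-4\gamma x+4\gamma(1-x^2)\,\frac{c}{1+cx}=-4\gamma x+4\gamma(1-x^2)\,\partial_x\log p_t ,
\end{align*}
which is the backward drift found in \cite{vr}. The denominator of the score is the normalization of the memory qubit.

\section{Discussion}\label{sec: discussion}
For balanced Lindbladians and positive polynomial ensembles, the time reversal of Gisin's equation is again Gisin's equation, once replicas are included. Score-based reversal and Petz recovery are then the trajectories and the average of one process. For the depolarizing channel, a single device reverses every ensemble down to a positive time, from an almost optimal number of copies. The converses show that this is a rigid property, tied to the stationarity of the uniform ensemble.

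The results have limits. The reversing Lindbladians depend on time and act collectively on the memory, and we make no claim about their circuit complexity. The universal device returns a diffused version of the sample that it consumes, so it does not address generalization from a finite training set. The converses concern exact reversal with a memory of fixed size.

Two questions seem the most natural. The first is the case left open by Theorem \ref{thm: converse}: a Lindbladian in dimension $d\ge3$ that has no Hermitian set of jump operators but leaves $\mu$ stationary. The second is quantitative. For the depolarizing channel, $O(\log\log(1/\varepsilon))$ qubits of memory give accuracy $\varepsilon$. We do not know how much memory is needed when \eqref{eq: balanced} fails.

\appendix
\section{Proof of Lemma \ref{lem: coalescent}}\label{app: coalescent}
The generator acts on the kernels $k_m$ in the same way as the death process acts on the index $m$. We use this for a finite initial index, and then let that index tend to infinity.

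\begin{proof}
On functions of $F=\tr(\phi\psi)$ the generator is $\cW=2\gamma[F(1-F)\partial_F^2+(1-dF)\partial_F]$; see \cite[Appendix G]{vr}, where $x=2F-1$. Hence $\cW F^m=2\gamma m^2F^{m-1}-\lambda_mF^m$. Since $mD_m=(m+d-1)D_{m-1}$, this reads
\begin{align*}
\cW k_m=\lambda_m(k_{m-1}-k_m).
\end{align*}
Let $M_t^{(n)}$ be the death process started from $n$, built from the same variables $e_j$. Solving the finite linear system above gives
\begin{align*}
e^{t\cW}k_n=\sum_m\mathbb P\big(M_t^{(n)}=m\big)\,k_m .
\end{align*}
As $n\to\infty$, the measure $k_n(\phi,\cdot)\,d\mu$ converges weakly to the Dirac mass at $\phi$, so the left-hand side tends to $P_t(\phi,\cdot)$. The variables $M^{(n)}_t$ increase to $M_t$, which is finite because $\sum_j1/\lambda_j<\infty$. The right-hand side therefore converges in $L^1(\mu)$ to that of \eqref{eq: mixture}. The tail bound below shows that this series converges uniformly, so the identity holds at every point.

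Next let $u(t):=\E M_t^{(n)}$, with $n\ge1$. By Jensen's inequality $u'\le-2\gamma u(u+d-1)$, that is $(1/u)'\ge2\gamma(1+(d-1)/u)$. Integrating and letting $n\to\infty$,
\begin{align*}
\E M_t\le\frac{d-1}{e^{2\gamma(d-1)t}-1}.
\end{align*}
The function $v\mapsto v/(e^{2\gamma tv}-1)+v/2=(v/2)\coth(\gamma tv)$ is increasing for $v>0$. Comparing its values at $d-1$ and $d$ gives $\E M_t\le n_*(t)+\frac12$.

Finally, $M_t>m$ means that $\sum_{j>m}e_j/\lambda_j>t$. We apply the exponential Markov inequality with parameter $\lambda_{m+1}/2$, together with $(1-v)^{-1}\le e^{2v}$ for $0\le v\le\frac12$ and $\sum_{j>m}1/\lambda_j\le1/(2\gamma m)$. This gives
\begin{align*}
\mathbb P(M_t>m)\le\exp\Big[-\lambda_{m+1}\Big(\frac t2-\frac1{2\gamma m}\Big)\Big].
\end{align*}
For $m\ge2/(\gamma t)$ the inner bracket is at least $t/4$, and $\lambda_{m+1}\ge2\gamma m^2$.
\end{proof}

\section{Proof of Proposition \ref{prop: copies}}\label{app: copies}
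\begin{proof}
The upper bound follows from $\E M_{\delta_1}\le n_*(\delta_1)+\frac12$ and the continuity of $n_*$.

For the lower bound, the probability that the procedure stops after exactly $n$ copies, with an output in $d\psi$, has the form $\tr(E_n(d\psi)\,\phi^{\otimes n})$ for a positive operator-valued measure $E_n$. Draw $\phi$ from $\mu$. By \eqref{eq: resolution} and $I_{n+1}\le I_n\otimes I$,
\begin{align*}
\int\tr(\phi\psi)\,\phi^{\otimes n}\,d\mu(\phi)\le\frac{I_n}{D_{n+1}}=\frac{n+1}{n+d}\int\phi^{\otimes n}\,d\mu(\phi).
\end{align*}
Pairing this with $E_n(d\psi)$ and summing over $n$ and $\psi$ bounds the mean fidelity:
\begin{align*}
\E\tr(\phi\psi)\le\E\,\frac{n+1}{n+d}=\frac1d+\Big(1-\frac1d\Big)\,\E\,\frac n{n+d}.
\end{align*}
The depolarizing channel has $\cL(\rho)=-2\gamma d(\rho-I/d)$, so the left-hand side equals $\frac1d+(1-\frac1d)e^{-2\gamma d\delta}$. We may assume $\E n<\infty$, and concavity then gives $e^{-2\gamma d\delta}\le\E n/(\E n+d)$. This is $\E n\ge n_*(\delta)$. As it holds on average over $\phi$, it holds for some $\phi$.
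\end{proof}

\section{Proof of Theorem \ref{thm: converse} and Corollary \ref{cor: classification}}\label{app: converse}
We first derive the rank condition imposed by a finite memory. We then describe the action of $\cW^*$ on the leading term of a polynomial, and compare the two. For a matrix $O$ we define the operators
\begin{align}
O_0:=\text{multiplication by }\langle O\rangle,\qquad O_{n}:=[\cW^*,O_{n-1}]=\sum_{i=0}^n(-1)^i\binom ni(\cW^*)^{n-i}\,O_0\,(\cW^*)^i .
\label{eq: On}
\end{align}

\subsection{The rank condition}
\begin{lemma}\label{lem: rank}
Suppose that $p_\delta$ is smooth and strictly positive, and that the ensemble has a reversal on $[\delta,T]$ with memory $\cK$. Then for every $O$ the functions $O_np_\delta$, $n\ge0$, span a space of dimension at most $(d\dim\cK)^2$.
\end{lemma}

\begin{proof}
Gisin's equation generates a smooth stochastic flow of the compact manifold $\cP$. The semigroup $e^{t\cW^*}$ therefore acts on $C^\infty(\cP)$, smoothly in $t\ge0$, and preserves strict positivity \cite{kunita}. Fix $t\in(\delta,T]$. For $\delta\le s\le t$, Bayes' rule gives
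\begin{align*}
u_s:=e^{(t-s)\cW^*}(O_0p_s)=p_t\cdot\E\big[\tr(O\psi_s)\,\big|\,\psi_t=\cdot\,\big].
\end{align*}
Put $\bar\Sigma(\psi):=\E[\Sigma_{T-t}\,|\,\tr_\cK\Sigma_{T-t}=\psi]$. The two conditions of Definition \ref{def: reversal} and the tower property give
\begin{align*}
u_s=p_t\,\tr\big[(O\otimes I)\,\Phi_{T-s,T-t}(\bar\Sigma)\big]\qquad\mu\text{-almost everywhere}.
\end{align*}
All the $u_s$ thus lie in the subspace of $L^2(\mu)$ spanned by the entries of $p_t\bar\Sigma$, whose dimension is at most $(d\dim\cK)^2$. So do their derivatives $\partial_s^nu_s=(-1)^ne^{(t-s)\cW^*}(O_np_s)$. Taking $s=t$ shows that any $(d\dim\cK)^2+1$ of the functions $O_np_t$ have zero Gram determinant. It remains to let $t\downarrow\delta$.
\end{proof}

\subsection{Leading terms}
Let $\cA_j$ be the space of polynomials of degree at most $j$ on $\cP$. Each $f\in\cA_j$ can be written uniquely as $F(z,\bar z)/\|z\|^{2j}$, where the polynomial $F(z,w)$ is homogeneous of degree $j$ in $z$ and of degree $j$ in $w$. Put
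\begin{align*}
\nu(z,w):=\sum_iw_iz_i,\qquad\cN:=\{(z,w)\in\C^{2d}:\nu=0\},\qquad[f]_j:=F|_\cN .
\end{align*}
We call $[f]_j$ the \emph{symbol} of $f$ in degree $j$. The polynomial $\nu$ is irreducible for $d\ge2$. Hence $[f]_j=0$ exactly when $\nu$ divides $F$, that is when $f\in\cA_{j-1}$. For the same reason, a product of nonzero symbols is nonzero.

We may take the $L_k$ traceless, at the cost of changing $H$. Let $Z_M:=\sum_i(Mz)_i\,\partial/\partial z_i$, let $\bar Z_M$ be its conjugate, and write $Z_k:=Z_{L_k}$. The linear equation \eqref{eq: linear} and its Born weight give, at $w=\bar z$,
\begin{align*}
\cW f=\nu^{-1}\Big(\sum_kZ_k\bar Z_k+Z_C+\bar Z_C\Big)(\nu f).
\end{align*}
By \cite[Lemma 2]{vr}, $Z_M$ has the divergence $\tr M-d\langle M\rangle$ on $\cP$. Equivalently, $(Z_M+\tr M)(\nu^{-d}f)$ has zero mean on the unit sphere for every smooth $f$ on $\cP$. When functions $\nu f$ are paired with functions $\nu^{-d-1}p$ by integration over the sphere, the transpose of $Z_M$ is therefore $-Z_M-\tr M$. It follows that
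\begin{align*}
\cW^*p=\nu^{d+1}\Big(\sum_kZ_k\bar Z_k-Z_C-\bar Z_C-2\,\mathrm{Re}\tr C\Big)(\nu^{-d-1}p).
\end{align*}

Define the polynomials and the vector field
\begin{align*}
\ell_k:=w^TL_kz,\quad\bar\ell_k:=w^TL_k^\dagger z,\quad E:=\sum_k\ell_k\bar\ell_k,\quad b:=\sum_kw^TL_k^\dagger L_kz,\quad Y:=\sum_k\big(\bar\ell_kZ_k+\ell_k\bar Z_k\big).
\end{align*}
We have $Z_k\nu=\ell_k$, $\bar Z_k\nu=\bar\ell_k$, $\sum_kZ_k\bar Z_k\nu=b$ and $(Z_C+\bar Z_C)\nu=-b$. For $p=F/\nu^j\in\cA_j$ and $s:=j+d+1$, the Leibniz rule now gives
\begin{align}
\cW^*p=s(s+1)\,\frac{EF}{\nu^{j+2}}-s\,\frac{YF+2bF}{\nu^{j+1}}\qquad\text{modulo }\cA_j .
\label{eq: leading}
\end{align}
The function $\cW^*1$ has zero mean. The case $p=1$ of \eqref{eq: leading} thus shows that
\begin{align}
\mu\text{ is stationary}\quad\Longleftrightarrow\quad(d+2)\sum_k|l_k|^2-2\sum_k\langle L_k^\dagger L_k\rangle\ \text{ is constant on }\cP .
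\label{eq: stationary}
\end{align}

\subsection{The three converses}
We write $(s)_n:=s(s+1)\cdots(s+n-1)$.

\begin{proof}[Proof of part 1]
Let $p_0$ have degree exactly $j$ and symbol $F$, let $s=j+d+1$, and let $O$ not be a multiple of the identity. By \eqref{eq: leading}, $\cW^*$ raises the degree by at most two. In degree $j+2n+1$, the function $(\cW^*)^{n-i}O_0(\cW^*)^ip_0$ has the symbol
\begin{align*}
(s)_{2i}\,(s+2i+1)_{2n-2i}\;E^n\,(w^TOz)\,F=\frac{(s)_{2n+1}}{s+2i}\;E^n\,(w^TOz)\,F .
\end{align*}
Inserting this in \eqref{eq: On} and writing $1/(s+2i)=\int_0^1u^{s+2i-1}du$, we find
\begin{align*}
[O_np_0]_{j+2n+1}=(s)_{2n+1}\Big(\int_0^1u^{s-1}(1-u^2)^n\,du\Big)\,E^n\,(w^TOz)\,F .
\end{align*}
If $E$ did not vanish identically on $\cN$, then $O_np_0$ would have degree exactly $j+2n+1$ for every $n$. This contradicts Lemma \ref{lem: rank}. Hence $E=\nu\,w^TQz$ for some matrix $Q$. This is \eqref{eq: balanced}, and $Q\ge0$ because $\langle Q\rangle\ge0$ on $\cP$.

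To count the jump operators, apply $\sum_i\partial^2/\partial z_i\partial w_i$ to the identity $E=\nu\,w^TQz$. As the $L_k$ are traceless,
\begin{align*}
\sum_k\big(L_k^\dagger L_k+L_kL_k^\dagger\big)=(d+2)\,Q+(\tr Q)\,I\ \ge\ (d+2)\,Q .
\end{align*}
Let $K$ be the number of jump operators and $\Lambda:=\max_k\|L_k\|$. The numerical radius of a matrix is at least half its norm, so \eqref{eq: balanced} gives $\|Q\|\ge\Lambda^2/4$. Therefore $2K\Lambda^2\ge(d+2)\Lambda^2/4$. Either $\Lambda=0$ and the evolution is unitary, or $K\ge(d+2)/8$.
\end{proof}

\begin{proof}[Proof of part 2]
By part 1, $E=\nu q$ with $q:=w^TQz$. Put
\begin{align*}
V:=Y-qZ_I,\qquad a:=2b-(d+2)q,\qquad\cD:=V+a .
\end{align*}
Since $V\nu=q\nu$, the flow of $V$ preserves $\cN$. By \eqref{eq: stationary}, it suffices to show that $a$ vanishes on $\cN$.

Equation \eqref{eq: leading} now says that $\cW^*$ maps $\cA_j$ to $\cA_{j+1}$, with $[\cW^*p]_{j+1}=-s\,\cD[p]_j$ and $s=j+d+1$. For $p\in\cA_j$ with symbol $F$, and $o:=w^TOz$, the computation of part 1 becomes
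\begin{align}
[O_np]_{j+n+1}=(-1)^n(s)_{n+1}\,c_n,\qquad c_n:=\int_0^1u^{s-1}\sum_{i=0}^n\binom ni(-u)^i\,\cD^{n-i}\big(o\,\cD^iF\big)\,du .
\label{eq: cn}
\end{align}
The positive polynomial densities span all polynomials. By Lemma \ref{lem: rank}, the degree of $O_np$ is thus bounded in $n$ for every polynomial $p$ and every $O$. Hence $c_n=0$ for large $n$. Since $\cD(oF)=(Vo)F+o\,\cD F$, this means that the formal power series
\begin{align}
\sum_n\frac{\theta^n}{n!}\,c_n=\big(e^{\theta V}o\big)\int_0^1u^{s-1}\,e^{(1-u)\theta\cD}F\,du
\label{eq: generating}
\end{align}
is a polynomial in $\theta$.

Fix a point of $\cN$ with $z,w\ne0$; at the other points $a=0$ trivially. Let $(z(\theta),w(\theta))$ be the local holomorphic integral curve of $V$ through it, and let $x(\theta):=z(\theta)w(\theta)^T$. Symbols of degree $j$ are homogeneous polynomials of degree $j$ in the matrix $x$. In particular $x'=\mathcal Q(x)$ for a homogeneous quadratic map $\mathcal Q$. Put
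\begin{align*}
g_F(\theta):=F(x(\theta))\,\exp\int_0^\theta a(x(\theta'))\,d\theta',\qquad v_F(\theta):=\int_0^1u^{s-1}g_F\big((1-u)\theta\big)\,du .
\end{align*}
The Taylor series of $g_F$ is $e^{\theta\cD}F$, evaluated at our point. Letting $O$ run over the matrix units in \eqref{eq: generating}, we conclude that
\begin{align}
v_F(\theta)\,x(\theta)\ \text{ is a polynomial in $\theta$, for every symbol }F .
\label{eq: polynomial}
\end{align}
We exploit this in three steps.

First, $x$ is rational. Let $v:=v_1$, so that $v(0)\neq0$, and let $U:=vx$, a polynomial. The differential equation reads $vU'-v'U=\mathcal Q(U)$. Regarding matrices as vectors and taking the exterior product with $U$ gives $v\,U\wedge U'=U\wedge\mathcal Q(U)$. If $U\wedge U'$ is not identically zero, then $v$ is rational, and so is $x$. Otherwise $x(\theta)=f(\theta)x(0)$ for a scalar function $f$. Then $f'=cf^2$ for a constant $c$, and $f=1/(1-c\theta)$.

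Second, every $g_F$ is a polynomial. The rational function $x$ solves $x'=\mathcal Q(x)$ wherever it is finite. It is never zero, because $0$ is a fixed point of this equation. By \eqref{eq: polynomial}, $v_F$ is rational, and a pole of $v_F$ would be a zero of $x$. So $v_F$ is a polynomial. Its Taylor coefficients are those of $g_F$ multiplied by the positive numbers $\int_0^1u^{s-1}(1-u)^ndu$, so $g_F$ is a polynomial too.

Third, take for $F$ the powers of an entry of $x$. The function $g_1$ is a nonzero polynomial, and $g_1x_{ik}^j$ is a polynomial for every $j$. Hence $x$ has no poles, and $a(x(\theta))$ is a polynomial. In the equation $g_1'=a(x)\,g_1$, a comparison of degrees forces $a(x(\theta))\equiv0$. Setting $\theta=0$ completes the proof.
\end{proof}

\begin{proof}[Proof of part 3]
If $p_0$ is a polynomial, then $p_\delta$ is a strictly positive polynomial, and Theorem \ref{thm: petz} applies from the time $\delta$ on.

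Conversely, suppose that a finite-memory reversal exists. Let $\Pi_j$ be the projection onto the eigenspace of $\cW$ with eigenvalue $-\lambda_j$. This eigenspace is the orthogonal complement of $\cA_{j-1}$ in $\cA_j$. Fix a Hermitian $O$ that is not a multiple of the identity. Since $O_0$ is self-adjoint and raises the degree by at most one, $\Pi_iO_0\Pi_j=0$ for $|i-j|>1$. Moreover $\Pi_iO_n\Pi_j=(\lambda_j-\lambda_i)^n\,\Pi_iO_0\Pi_j$.

If $\Pi_jp_\delta\ne0$, then $f_j:=\Pi_{j+1}O_0\Pi_jp_\delta\ne0$, because a product of nonzero symbols is nonzero. For such $j$ there are constants $\alpha_j,\beta_j$ with
\begin{align*}
\int\bar f_j\,O_np_\delta\,d\mu=\|f_j\|^2\,(\lambda_j-\lambda_{j+1})^n+\alpha_j\,0^n+\beta_j\,(\lambda_{j+2}-\lambda_{j+1})^n\qquad\text{for all }n\ge0 .
\end{align*}
The numbers $\lambda_j-\lambda_{j+1}=-2\gamma(2j+d)$ are negative and distinct, while the other two bases are nonnegative. These sequences in $n$ are therefore linearly independent for different $j$. Their number is at most the dimension of the span of the $O_np_\delta$, which is finite by Lemma \ref{lem: rank}. So $\Pi_jp_0=e^{\lambda_j\delta}\,\Pi_jp_\delta$ vanishes for all but finitely many $j$, and $p_0$ has a polynomial density.
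\end{proof}

\begin{proof}[Proof of Corollary \ref{cor: classification}]
For Hermitian jump operators, (a) implies (d) by part 1 of Theorem \ref{thm: converse}, (d) implies (b) by Theorem \ref{thm: petz}, and (b) trivially implies (a). Lemma \ref{lem: lockstep} shows that (d) implies (c), and \eqref{eq: stationary} gives the reverse implication.

For a qubit, suppose that (b) holds. By part 2 of Theorem \ref{thm: converse} the measure $\mu$ is stationary, so $\cL(I)=0$. Write $\sum_kL_k\rho L_k^\dagger=\sum_{i,j}c_{ij}\sigma_i\rho\sigma_j$, with a positive semidefinite $3\times3$ matrix $c$. Then $0=\cL(I)=\sum_{i,j}c_{ij}[\sigma_i,\sigma_j]$, so $c$ is symmetric and hence real. By \eqref{eq: balanced}, the quadratic form of $c$ agrees with an affine function on the Bloch sphere. Being even, it is constant, so $c=\gamma I$. The converse follows from Theorem \ref{thm: petz}.
\end{proof}

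\end{document}
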